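# On the exact minimal error of localized Shannon sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized Shannon sampling formula computes a value of a bandlimited $L^2$ function from the $2m$ nearest equidistant samples. We determine exactly the smallest worst-case error that any method can reach with these data, for every $m$ and every oversampling parameter $\lambda\ge0$. Previously it was known up to constant factors. The exact value gives the best constants in the known two-sided estimate. It also gives an asymptotic formula, uniform in $\lambda$, in which Fredholm determinants of the sine kernel describe the passage from algebraic to exponential decay. For $m\ge2$ and $0<\lambda\le\frac1{10}$ the minimal error is attained by a continuous monotone time window function. For fixed $m$ and large $\lambda$, every such window loses a factor of order at least $\lambda$. If $m\lambda\to\infty$ and $m\lambda^3\to0$, then the errors for the sinh-type and the continuous Kaiser–Bessel window function are asymptotically $2/\sqrt\pi$ and $\sqrt{8/\pi}$ times the minimal error.

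AMS *Subject Classifications*: 94A20, 41A44, 42C05.

## 1 Introduction

Let $\mathcal B_{N/2}(\mathbb R)$ consist of all $f\in L^2(\mathbb R)$ whose Fourier transform $\int f(t)\,e^{-2\pi itv}\,dt$ vanishes for $|v|>N/2$. By Shannon's sampling theorem, $f$ is determined by its samples $f(k/L)$, where $L=N(1+\lambda)$ and $\lambda\ge0$ is the *oversampling parameter*. In computations the slowly convergent sampling series is replaced by a *regularized Shannon sampling formula*
$$(R_{\varphi,m}f)(t)=\sum_{k\in\mathbb Z}f(\tfrac kL)\operatorname{sinc}(L\pi t-\pi k)\,\varphi(t-\tfrac kL),\qquad \operatorname{sinc}x=\frac{\sin x}{x}.$$
Kircheis, Potts and Tasche [8] take $\varphi$ from the set $\Phi_{m/L}$ of *time window functions*. These are the even functions $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ that vanish outside $[-\frac mL,\frac mL]$, are continuous on this interval, and do not increase on $[0,\frac mL]$. Throughout we write
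$$\delta=\frac{\pi}{1+\lambda},\qquad \alpha=\pi-\delta,\qquad \beta=m\alpha,\qquad \theta=\tan\frac\delta4 .$$
The *sinh-type* and the *continuous Kaiser–Bessel window function* are $\varphi(t)=\phi(Lt/m)$ with
$$\phi_{\sinh}(x)=\frac{\sinh(\beta\sqrt{1-x^2})}{\sinh\beta},\qquad \phi_{\rm cKB}(x)=\frac{I_0(\beta\sqrt{1-x^2})-1}{I_0(\beta)-1},\qquad |x|\le1 .$$
Up to algebraic factors, both have the error bound $e^{-\beta}$, see [7, 9] and [8, Theorems 4.2 and 4.3]. For the second window [8] assumes $\lambda\ge\frac1{m-1}$. The comparison in [8] ranks the sinh-type window first.

To see how far these results can be improved, we admit every *localized method*. This means any rule $A$, linear or not, that computes $(Af)(t)$ for $t\notin\frac1L\mathbb Z$ from $t$ and the $2m$ samples with $|k-Lt|<m$. Its error and the *minimal error* are
$$e(A)=\frac1{\sqrt L}\,\sup_{\|f\|_{L^2}\le1}\ \sup_{t\notin\frac1L\mathbb Z}|f(t)-(Af)(t)|,\qquad \rho_m(\delta)=\inf_A e(A),$$
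where $f\in\mathcal B_{N/2}(\mathbb R)$. The minimal error was studied by Micchelli, Xu and Zhang [11]. The closest earlier result is due to Huang and Zhang [6], who proved
$$c_*\le \sqrt m\;\theta^{-2m-1/2}\,\rho_m(\delta)\le C_* \tag{1.1}$$
with $c_*\approx0.094$ and $C_*\approx6.74$. They also asked whether a numerically stable regularized formula can have an error comparable to $\rho_m(\delta)$. Chen and Zhang [2] improved the exponent $\beta$ by minimizing a tail bound over bandlimited kernels.

For small oversampling, an estimate such as (1.1) cannot distinguish the windows of [8] from an optimal method. We therefore compute the minimal error itself:
$$\rho_m(\delta)^2=\frac1\pi\int_0^\delta\Big(\frac{\det S_m(\sigma)}{\det C_m(\sigma)}\Big)^2d\sigma, \tag{1.2}$$
where, with $x_j=j-\frac12$,
$$S_m(\sigma)=\Big(\frac2\pi\int_0^\sigma\sin x_j\omega\,\sin x_l\omega\,d\omega\Big)_{j,l=1}^m,\qquad C_m(\sigma)=\Big(\frac2\pi\int_0^\sigma\cos x_j\omega\,\cos x_l\omega\,d\omega\Big)_{j,l=1}^m .$$

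The paper proceeds as follows. Section 2 constructs a formula that attains $\rho_m(\delta)$ and amplifies noise at most logarithmically in $m$. Section 3 proves (1.2) and finds the best constants in (1.1). Section 4 treats critical oversampling, where $\lambda$ is of order $1/m$. Section 5 shows that $\Phi_{m/L}$ contains an exactly optimal window if $m\ge2$ and $0<\lambda\le\frac1{10}$, but not if $m$ is fixed and $\lambda$ is large. Section 6 compares the two windows of [8] with the optimum for small oversampling.

## 2 An optimal sampling formula

Let $PW_\sigma$ be the space of entire functions of exponential type at most $\sigma$ that lie in $L^2(\mathbb R)$. Write $t=(j+\frac12+\tau)/L$ with $j\in\mathbb Z$ and $|\tau|<\frac12$. Then $F(x)=L^{-1/2}f((j+\frac12+x)/L)$ defines an isometry onto $PW_\delta$. We have to recover $F(\tau)$ from $F(k)$, $k\in X$, where
$$\mathbb H=\mathbb Z+\tfrac12,\qquad X=\{k\in\mathbb H:|k|<m\}.$$
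By Plancherel's theorem, a linear formula $\sum_{k\in X}w_kF(k)$ has at $\tau$ the worst-case error
$$\Big(\frac1{2\pi}\int_{-\delta}^{\delta}\Big|e^{i\tau\omega}-\sum_{k\in X}w_ke^{ik\omega}\Big|^2d\omega\Big)^{1/2}. \tag{2.1}$$
The weights of $R_{\varphi,m}$ are $w_k=\varphi(\frac{k-\tau}L)\,s_k(\tau)$ with
$$s_k(\tau)=\operatorname{sinc}(\pi(k-\tau))=\frac{\sin(\pi k)\cos(\pi\tau)}{\pi(k-\tau)} .$$

Sampling maps $PW_\pi$ unitarily onto $\ell^2(\mathbb H)$, and multiplication by $\sin\pi k$ shifts the spectrum by $\pi$ modulo $2\pi$. Hence we have the orthogonal decomposition
$$\ell^2(\mathbb H)=\{(\sin(\pi k)F(k))_k:F\in PW_\delta\}\oplus\{(g(k))_k:g\in PW_\alpha\}. \tag{2.2}$$
Let $\mathcal H$ consist of the functions $c+xg(x)$ with $c\in\mathbb C$ and $g\in PW_\alpha$. These are exactly the entire functions $W$ of type at most $\alpha$ with $W(x)/(1+|x|)\in L^2(\mathbb R)$. We put
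$$\|W\|_*^2=\sum_{k\in\mathbb H\setminus X}\frac{|W(k)|^2}{k^2}.$$
The use of bandlimited multipliers is classical, see Knab [10]. The device of centering a multiplier at a fixed point and dividing by it afterwards appears in Selva [12].

**Lemma 2.1.** *Let $|\tau|<\frac12$ and $\nu=|\tau|/(m+\frac12)$. Let $W\in\mathcal H$ be real on $\mathbb R$ with $W(\tau)=1$, even part $W_0$ and odd part $W_1$. Then the weights $W(k)s_k(\tau)$ have at $\tau$ a worst-case error of at most*
$$\frac{\cos\pi\tau}{\pi(1-\nu^2)}\Big[\big(\|W_0\|_*+\nu\|W_1\|_*\big)^2+\big(\nu\|W_0\|_*+\|W_1\|_*\big)^2\Big]^{1/2}.$$

*Proof.* Since $(1-W(x))/(x-\tau)$ lies in $PW_\alpha$, (2.2) gives $\sum_{k\in\mathbb H}F(k)(1-W(k))s_k(\tau)=0$. By the sampling theorem, the error therefore equals $\sum_{k\notin X}F(k)W(k)s_k(\tau)$. Apply the Cauchy–Schwarz inequality and combine the indices $\pm k$ by
$$\frac{W(k)^2}{(k-\tau)^2}+\frac{W(-k)^2}{(k+\tau)^2}=2\,\frac{(kW_0(k)+\tau W_1(k))^2+(\tau W_0(k)+kW_1(k))^2}{(k^2-\tau^2)^2}.$$
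As $|\tau/k|\le\nu$ for $k\notin X$, the triangle inequality gives the assertion. ∎

**Lemma 2.2.** *There is a unique $G=G_\delta\in\mathcal H$ that minimizes $\|G\|_*$ subject to $G(0)=1$. It satisfies $\|G\|_*>0$ and*
$$G(x)=\prod_j\Big(1-\frac{x^2}{z_j^2}\Big),\qquad z_j\ge x_{m+j}. \tag{2.3}$$
*For $\delta=\pi$ the product is empty.*

*Proof.* Write $G=1-xg$, so that $\|G\|_*^2=\sum_{k\notin X}|\frac1k-g(k)|^2$. A nonzero trigonometric polynomial cannot vanish on an interval, so no nonzero sequence supported in $X$ lies in the second space of (2.2). Thus restriction of this space to the finite set $X$ has norm less than $1$, and $(\sum_{k\notin X}|g(k)|^2)^{1/2}$ is an equivalent norm on $PW_\alpha$. This gives existence and uniqueness.

By uniqueness, $G$ is even and real on $\mathbb R$. By minimality,
$$\sum_{k\notin X}\frac{G(k)W(k)}{k^2}=0\qquad\text{for all }W\in\mathcal H\text{ with }W(0)=0. \tag{2.4}$$
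Since (2.1) cannot vanish at $\tau=0$, Lemma 2.1 shows that $\|G\|_*>0$.

Suppose that $G(z)=0$ and that $\xi=z^{-2}$ lies outside $J=[0,x_{m+1}^{-2}]$. Let $\xi^*$ be the point of $J$ nearest to $\xi$. For $k\notin X$ we have $k^{-2}\in J$ and hence $|1-\xi^*k^2|<|1-\xi k^2|$. Then $G(x)(1-\xi^*x^2)/(1-\xi x^2)$ is admissible and has smaller norm, which is impossible. Hadamard's theorem, applied to $G(\sqrt z)$, now gives the product (2.3) with $x_{m+1}\le z_1\le z_2\le\dots$.

If an interval $(z_j,z_{j+1})$ contained no point of $\mathbb H$, then
$$W(x)=\frac{x^2G(x)}{(x^2-z_j^2)(x^2-z_{j+1}^2)}$$
would make the sum in (2.4) positive. Hence $z_j\ge x_{m+j}$ by induction. ∎

**Theorem 2.3.** *Let $m\in\mathbb N$ and $\lambda\ge0$. Then $\rho_m(\delta)=\|G\|_*/\pi$, and this error is attained by the formula*
$$F(\tau)\approx\sum_{k\in X}F(k)\,s_k(\tau)\,\frac{G(k)}{G(\tau)} . \tag{2.5}$$
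*No method has a smaller worst-case error even at the single point $\tau=0$.*

*Proof.* Consider the sequence that vanishes on $X$ and equals $G(k)/k$ elsewhere. By (2.4) and (2.2), it has the form $\sin(\pi k)F(k)$ with $F\in PW_\delta$ and $\|F\|_{L^2}=\|G\|_*$. The sampling theorem and (2.4) with $W=1-G$ give
$$F(0)=\frac1\pi\sum_{k\notin X}\frac{G(k)}{k^2}=\frac{\|G\|_*^2}\pi .$$
The two functions $\pm F/\|F\|_{L^2}$ have the same data. Every method therefore errs at $\tau=0$ by at least $\|G\|_*/\pi$ for one of them.

Conversely, (2.3) and $\cos\pi\tau=\prod_{j\ge1}(1-\tau^2/x_j^2)$ imply $\cos(\pi\tau)/G(\tau)\le1-4\tau^2$. By Lemma 2.1 with $W=G/G(\tau)$, the error of (2.5) is at most
$$\frac{\|G\|_*}\pi\,(1-4\tau^2)\,\frac{\sqrt{1+\nu^2}}{1-\nu^2}\le\frac{\|G\|_*}\pi\cdot\frac{1-4\tau^2}{1-\frac32\nu^2}\le\frac{\|G\|_*}\pi .\qquad∎$$

**Remark 2.4.** Formula (2.5) is a regularized Shannon sampling formula with the even window $\varphi(\frac{k-\tau}L)=G(k)/G(\tau)$. By (2.3) its values lie in $[0,1]$. Sample errors of size at most $\varepsilon$ thus change the result by at most
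$$\varepsilon\sum_{k\in X}|s_k(\tau)|\le\varepsilon\Big(3+\frac2\pi\ln m\Big).$$
If stability means robustness to noise in the samples, as in [8], this answers the question from [6] with equality of the errors. We make no claim about the conditioning of the one-time computation of $G$. For $\lambda>0$ this window is not monotone. We return to monotone windows in Section 5.

## 3 Exact value and sharp bounds of the minimal error

We now let the bandwidth $\sigma\in(0,\pi]$ vary and put $r_m(\sigma)=\det S_m(\sigma)/\det C_m(\sigma)$.

**Theorem 3.1.** *For all $m\in\mathbb N$ and $0<\delta\le\pi$ we have*
$$\rho_m(\delta)^2=\frac1\pi\int_0^\delta r_m(\sigma)^2\,d\sigma .$$

*Proof.* Let $\mathcal C$ and $\mathcal S$ be spanned by $\cos x_j\omega$ and by $\sin x_j\omega$, $j=1,\dots,m$. By Theorem 2.3, the weights $G_\sigma(k)s_k(0)$ minimize (2.1) at $\tau=0$ for the bandwidth $\sigma$. Hence
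$$U(\omega)=1-\sum_{k\in X}G_\sigma(k)\,s_k(0)\cos k\omega \tag{3.1}$$
is orthogonal to $\mathcal C$ in $L^2(0,\sigma)$, and $\pi\rho_m(\sigma)^2=\int_0^\sigma U^2\,d\omega\le\sigma$.

Let $\kappa_c\in\mathcal C$ and $\kappa_s\in\mathcal S$ represent evaluation at $\sigma$ on these two subspaces of $L^2(0,\sigma)$, and put $u=U(\sigma)$. All these objects depend smoothly on $\sigma$. Jacobi's formula for the derivative of a determinant gives
$$r_m'(\sigma)/r_m(\sigma)=\kappa_s(\sigma)-\kappa_c(\sigma). \tag{3.2}$$

Differentiating $\int_0^\sigma Uc\,d\omega=0$ for $c\in\mathcal C$ yields $\int_0^\sigma(\partial_\sigma U)c\,d\omega=-u\,c(\sigma)$. For $s\in\mathcal S$ we have $s(0)=0$ and $s'\in\mathcal C$, so integration by parts yields $\int_0^\sigma(\partial_\omega U)s\,d\omega=u\,s(\sigma)$. Since $\partial_\sigma U\in\mathcal C$ and $\partial_\omega U\in\mathcal S$, it follows that
$$\partial_\sigma U=-u\,\kappa_c,\qquad \partial_\omega U=u\,\kappa_s . \tag{3.3}$$

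By (3.2) and (3.3), $du/d\sigma=u\,r_m'/r_m$. All functions in $\mathcal C$ vanish at $\pi$, and $S_m(\pi)=C_m(\pi)$ is the identity matrix. Thus $u=1=r_m$ at $\sigma=\pi$, and consequently $u=r_m$ everywhere. Finally, $U$ is orthogonal to $\partial_\sigma U$, so $\frac d{d\sigma}\int_0^\sigma U^2\,d\omega=u^2$. Integration from $0$ to $\delta$ finishes the proof. ∎

**Example 3.2.** For $m=1$ we obtain
$$r_1(\sigma)=\frac{\sigma-\sin\sigma}{\sigma+\sin\sigma},\qquad \pi\rho_1(\delta)^2=\delta-\frac{4(1-\cos\delta)}{\delta+\sin\delta}.$$
In general, $C_m$ and $S_m$ are the even and odd parts of the prolate matrix $\big(\frac{\sin\sigma(k-l)}{\pi(k-l)}\big)_{k,l\in X}$. The eigenvectors for its eigenvalues $\mu_0>\dots>\mu_{2m-1}$ are alternately even and odd [13]. Therefore
$$r_m=\frac{\mu_1\mu_3\cdots\mu_{2m-1}}{\mu_0\mu_2\cdots\mu_{2m-2}} .$$

To estimate $r_m$ we derive differential equations by the method of Tracy and Widom [14], which Witte and Forrester [15] applied to the weight used below. The idea of fixing constants by starting from a short interval is used in [3]. We combine these tools with a minimum principle.

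**Lemma 3.3.** *The function $q_m(\sigma)=r_m(\sigma)/\tan^{2m}(\sigma/4)$ is non-increasing on $(0,\pi]$, with*
$$q_m(\pi)=1,\qquad q_m(0+)=c_m:=4^m\binom{2m}m\Big/\binom{4m}{2m}.$$
*Here $c_m<\sqrt2$ and $c_m\to\sqrt2$. Moreover,*
$$q_m(\sigma)\ge c_m\exp\Big(-\frac{\tan(\sigma/2)}{2m}\Big),\qquad 0<\sigma<\pi. \tag{3.4}$$

*Proof.* (i) *Orthogonal polynomials.* Put $n=2m$, $x=\tan\frac\omega2$, $T=\tan\frac\sigma2$ and $w(x)=(1+x^2)^{-n}$. Let $\langle\cdot,\cdot\rangle$ be the inner product with weight $w$ on $[-T,T]$, and let $P$ be the monic orthogonal polynomial of degree $n$. It is even. The identity
$$\sin x_j\omega=\tan\tfrac\omega2\,\Big(\cos x_j\omega+2\sum_{l<j}\cos x_l\omega\Big)$$
shows that $r_m$ is the factor by which the Gram determinant of a basis of $\mathcal C$ changes under multiplication by $x$. This factor does not depend on the basis. Choose the basis $x^{2j}(1+x^2)^{-(n-1)/2}$, $0\le j<m$, and note that $d\omega=2\,dx/(1+x^2)$. The determinant formula for orthogonal polynomials gives
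$$r_m(\sigma)=\frac{\det\big(\langle x^{2j+1},x^{2l+1}\rangle\big)_{j,l=0}^{m-1}}{\det\big(\langle x^{2j},x^{2l}\rangle\big)_{j,l=0}^{m-1}}=|P(0)| .$$

As $T\to0$, the polynomial $T^{-n}P(Tx)$ tends to the monic Legendre polynomial, whose value at $0$ has modulus $\binom{2m}m/\binom{4m}{2m}$. Hence $q_m(0+)=c_m$. The claims on $c_m$ hold because $\sqrt j\,4^{-j}\binom{2j}j$ increases strictly to $1/\sqrt\pi$.

(ii) *Differential equations.* Let $\mathcal P$ be the space of polynomials of degree less than $n$. Define $Q\in\mathcal P$ by requiring that $\langle Q,R\rangle$ is the coefficient of $x^{n-1}$ in $R$ for every $R\in\mathcal P$. Then $Q$ is an odd orthogonal polynomial with leading coefficient $\ell=\langle Q,Q\rangle$. Put $h=\langle P,P\rangle$. The reproducing kernel of $\mathcal P$ is
$$K(x,z)=\frac{P(x)Q(z)-Q(x)P(z)}{x-z}.$$
With $K_\pm(x)=w(T)\,(K(x,T)\pm K(x,-T))$, differentiation of the orthogonality relations gives
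$$\partial_TP=-P(T)K_+,\qquad\partial_TQ=-Q(T)K_- . \tag{3.5}$$

Let $DR=(1+x^2)R'-nxR$, so that $\sqrt w\,DR=(1+x^2)(\sqrt wR)'$. For polynomials $V$ and $R$, integration by parts gives
$$\langle DV,R\rangle=\big[(1+x^2)VRw\big]_{-T}^T-\langle V,(D+2x)R\rangle .$$
Since $(D+2x)x^j=(j+2-n)x^{j+1}+jx^{j-1}$, every $R\in\mathcal P$ satisfies
$$\langle P,(D+2x)R\rangle=h\langle Q,R\rangle,\qquad\langle Q,(D+2x)R\rangle=0.$$
Both $DP$ and $DQ+\ell P$ lie in $\mathcal P$. Therefore
$$DP=(1+T^2)P(T)K_--hQ,\qquad DQ=(1+T^2)Q(T)K_+-\ell P . \tag{3.6}$$

Put $A=\sqrt{w(T)}\,P(T)$, $B=\sqrt{w(T)}\,Q(T)$ and $y=2AB$. The zeros of $P$ and $Q$ lie in $(-T,T)$, so $y>0$. The formula for $K$ shows that $K_-(T)-K_+(T)=y/T$ and $P(T)K_+(0)=-yP(0)/T$. Writing a dot for $d/dT$, we obtain from (3.5) and (3.6)
$$\frac{\dot r_m}{r_m}=\frac yT,\qquad \dot A=\frac{yA}T-\frac{hB}{1+T^2},\qquad \dot B=-\frac{yB}T-\frac{\ell A}{1+T^2},\qquad \dot h=2A^2,\qquad\dot\ell=-2B^2 .$$
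For $\Gamma=h\ell$ and $Z_\pm=\ell A^2\pm hB^2$ this implies
$$\dot y=-\frac{2Z_+}{1+T^2},\qquad\dot\Gamma=2Z_-,\qquad\dot Z_-=\frac{2yZ_+}T-y^2,\qquad\dot Z_+=\frac{2yZ_-}T-\frac{2\Gamma y}{1+T^2}.$$
We also have $Z_+^2-Z_-^2=\Gamma y^2$. Comparing $P$ with the monic polynomial $xQ/\ell$ gives $\Gamma\le T^2$.

(iii) *A minimum principle.* Let $M=T\dot\Gamma-\Gamma=2TZ_--\Gamma$. Then
$$\dot M=2y\,(2Z_+-Ty)=-\frac d{dT}\big[(1+T^2)y^2\big].$$
Rescaling to $[-1,1]$ shows that $r_m/T^n$ and $\Gamma/T^2$ extend smoothly to $T=0$ with positive values. Thus $y\to n$ and $M\to0$ as $T\to0$, and
$$M=n^2-Y^2,\qquad Y:=y\sqrt{1+T^2}=2\sin\tfrac\sigma2\;\frac{r_m'(\sigma)}{r_m(\sigma)} .$$
By (3.2), $r_m'(\pi)=2m/\pi$. Hence $M\to n^2(1-4/\pi^2)>0$ as $T\to\infty$.

Suppose that $M$ takes a negative value. Then it has a negative minimum at some $T>0$. There $2Z_+=Ty$, so $\Gamma y^2\le Z_+^2$ gives $\Gamma\le T^2/4$. Using also $2TZ_-<\Gamma$, we find at this point
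$$\frac{\ddot M}{2y^2}=\frac{4Z_-}T-\frac{1+4\Gamma}{1+T^2}<\frac{2\Gamma/T^2+2\Gamma-1-4\Gamma}{1+T^2}<0 .$$
This is impossible at a minimum. Therefore $M\ge0$.

Finally, $\frac d{dT}\ln\tan\frac\sigma4=1/(T\sqrt{1+T^2})$, and so
$$0\le-\frac{d}{dT}\ln q_m=\frac{M}{T\sqrt{1+T^2}\,(n+Y)}\le\frac M{nT^2}=\frac1n\,\frac d{dT}\frac\Gamma T .$$
This proves the monotonicity. Integration and $\Gamma\le T^2$ give (3.4). ∎

**Theorem 3.4.** *For each $m\in\mathbb N$, the quotient $\rho_m(\delta)/\theta^{2m+1/2}$ decreases in $\delta\in(0,\pi]$. For all $m\in\mathbb N$ and $\lambda\ge0$,*
$$0.435\ldots=\sqrt{1-\frac8{\pi^2}}\le\sqrt m\;\theta^{-2m-1/2}\rho_m(\delta)<\sqrt{\frac2\pi}=0.797\ldots,$$
*and neither constant can be improved.*

*Proof.* The substitution $\tan\frac\sigma4=\theta z$ in Theorem 3.1 gives
$$\frac{m\,\rho_m(\delta)^2}{\theta^{4m+1}}=\frac{4m}\pi\int_0^1\frac{q_m(4\arctan\theta z)^2}{1+\theta^2z^2}\,z^{4m}\,dz . \tag{3.7}$$
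By Lemma 3.3 this decreases in $\theta$. Its limit as $\theta\to0$ is $\frac{4m}{4m+1}c_m^2/\pi$, which is less than $2/\pi$ and tends to $2/\pi$ as $m\to\infty$.

For $\theta=1$ we have $G=1$, and Theorem 2.3 gives
$$m\,\rho_m(\pi)^2=\frac{2m}{\pi^2}\sum_{j>m}\frac1{x_j^2}=\frac2{\pi^2}\int_0^\infty\frac{s/(2m)}{\sinh(s/(2m))}\,e^{-s}\,ds . \tag{3.8}$$
This increases with $m$, from $1-8/\pi^2$ at $m=1$ to the limit $2/\pi^2$. ∎

## 4 Critical oversampling

Without oversampling the minimal error decays like $m^{-1/2}$. Exponential decay sets in when $\lambda$ is of order $1/m$, which is also the order of the threshold in [8, Theorem 4.3]. To describe this transition, let $E_\pm(s)$, $s\ge0$, be the Fredholm determinants $\det(I-\mathcal K_s^\pm)$ on $L^2(0,1)$ of the kernels
$$\mathcal K_s^\pm(x,y)=\frac{\sin s(x-y)}{\pi(x-y)}\pm\frac{\sin s(x+y)}{\pi(x+y)} .$$
These operators are compressions of the orthogonal projection onto $PW_s$. No nonzero bandlimited function has compact support, so their eigenvalues lie in $[0,1)$ and $E_\pm(s)>0$.

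**Theorem 4.1.** *As $m\to\infty$, uniformly for all $\lambda\ge0$,*
$$\rho_m(\delta)^2=(1+o(1))\,\frac{\sin(\delta/2)}{\pi m}\,\theta^{4m}\,\Psi(\beta),\qquad \Psi(\beta)=e^{2\beta}\int_\beta^\infty\Big(\frac{E_+(s)}{E_-(s)}\Big)^2ds .$$
*The function $\Psi$ is non-decreasing, with $\Psi(0)=2/\pi$ and $\Psi(\infty)=1$. In particular, if $m\pi\lambda\to\beta_0<\infty$, then*
$$m\,\rho_m(\delta)^2\to\frac1\pi\int_{\beta_0}^\infty\Big(\frac{E_+(s)}{E_-(s)}\Big)^2ds .$$

*Proof.* Write $\int_0^\sigma=\int_0^\pi-\int_\sigma^\pi$ in the entries of $S_m$ and replace $\omega$ by $\pi-\omega$ in the last integral. This gives
$$\det S_m\big(\pi-\tfrac sm\big)=\det\Big(I-\tfrac1m\big(\mathcal K_s^+(\tfrac{x_j}m,\tfrac{x_l}m)\big)_{j,l=1}^m\Big),$$
and the same holds for $C_m$ with $\mathcal K_s^-$. Expanded in principal minors, these determinants are termwise midpoint sums for the Fredholm series. Hadamard's inequality provides a summable majorant, so they converge to $E_\pm(s)$ locally uniformly in $s$, cf. [1]. Consequently
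$$q_m(\pi-\tfrac sm)\to q(s):=e^s\,E_+(s)/E_-(s)$$
locally uniformly.

Since $\frac1{2m}\cot\frac s{2m}\le\frac1s$, Lemma 3.3 yields
$$c_m\,e^{-1/s}\le q_m(\pi-\tfrac sm)\le c_m,\qquad 0<s<\pi m . \tag{4.1}$$
Thus $q(\infty)=\sqrt2$, and $q$ is non-decreasing by Lemma 3.3. Hence $\Psi(\beta)=\int_0^\infty q(\beta+\xi)^2e^{-2\xi}\,d\xi$ is continuous and non-decreasing with limit $1$.

By compactness it suffices to treat sequences with $m\to\infty$, $\beta\to\beta_0\in[0,\infty]$ and $\theta\to\theta_0\in[0,1]$. With $z=e^{-\xi/(2m)}$, the right-hand side of (3.7) becomes
$$\frac2\pi\int_0^\infty\frac{q_m(\sigma)^2\,e^{-2\xi-\xi/(2m)}}{1+\theta^2e^{-\xi/m}}\,d\xi,\qquad\sigma=4\arctan\big(\theta e^{-\xi/(2m)}\big).$$
For fixed $\xi$ we have $m(\pi-\sigma)\to\beta_0+\xi$. Hence $q_m(\sigma)\to q(\beta_0+\xi)$, where (4.1) covers the case $\beta_0=\infty$. By dominated convergence the expression tends to $2\Psi(\beta_0)/(\pi(1+\theta_0^2))$. Since $2\theta/(1+\theta^2)=\sin\frac\delta2$, the asymptotic formula follows. Comparison with (3.8) gives $\Psi(0)=2/\pi$. ∎

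**Remark 4.2.** The determinants $E_\pm$ are familiar from random matrix theory. Dyson [4] studied them by inverse scattering theory, and our relations (3.3) are of the Gelfand–Levitan type used there. The value $q(\infty)=\sqrt2$ agrees with the constants predicted by Dyson and proved by Ehrhardt [5].

## 5 Optimal time window functions

We now ask whether the continuity and monotonicity required in $\Phi_{m/L}$ cost any accuracy. First we compare the extremal functions of Lemma 2.2 for different bandwidths.

**Lemma 5.1.** *For $k\in X$, the quotient $G_\sigma(k)/\rho_m(\sigma)^2$ is non-increasing in $\sigma\in(0,\pi]$. Moreover,*
$$1-G_\sigma(\tfrac12)\le(\pi-\sigma)\min\{\pi-\sigma,\tfrac1{4m}\}.$$

*Proof.* We use the notation from the proof of Theorem 3.1. For $c\in\mathcal C$ we have
$$c'(\sigma)=\int_0^\sigma\kappa_sc'\,d\omega=\kappa_s(\sigma)c(\sigma)-\int_0^\sigma(\partial_\omega\kappa_s)\,c\,d\omega .$$
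Differentiating $\int_0^\sigma\kappa_cc\,d\omega=c(\sigma)$ and using (3.2), we therefore get $\partial_\sigma\kappa_c=(r_m'/r_m)\kappa_c-\partial_\omega\kappa_s$. By (3.3) this means $\partial_\sigma(r_m^{-2}\partial_\sigma U)=r_m^{-2}\partial_\omega^2U$. Comparing coefficients in (3.1), we see that $b(\sigma)=G_\sigma(k)$ satisfies
$$\Big(\frac{b'}{r_m^2}\Big)'=-\frac{k^2b}{r_m^2},\qquad b(\pi)=1,\qquad b'(\pi)=0 .$$
The last condition holds because $\kappa_c=0$ for $\sigma=\pi$.

By (2.3), $0<b\le1$. Since $(\rho_m^2)'=r_m^2/\pi$, the equation shows that $b$ is a positive concave function of the variable $\rho_m^2\in(0,\rho_m(\pi)^2]$. Hence $b/\rho_m^2$ is non-increasing.

Lemma 3.3 and $\frac d{d\sigma}\ln\tan\frac\sigma4=\frac1{2\sin(\sigma/2)}\ge\frac12$ give $r_m(\sigma)^2/r_m(\sigma+\xi)^2\le2e^{-2m\xi}$ for $0\le\xi\le\pi-\sigma$. For $k=\frac12$ we conclude that
$$b'(\sigma)=\frac14\int_\sigma^\pi\frac{r_m(\sigma)^2}{r_m(v)^2}\,b(v)\,dv\le\frac12\int_0^{\pi-\sigma}e^{-2m\xi}\,d\xi\le\min\{\pi-\sigma,\tfrac1{4m}\}.$$
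Integration gives the second assertion. ∎

**Theorem 5.2.** *Let $m\ge2$ and $0<\lambda\le\frac1{10}$. Then there is a window function $\varphi\in\Phi_{m/L}$ with $e(R_{\varphi,m})=\rho_m(\delta)$.*

*Proof.* (i) *Construction.* We have $\alpha\le\pi/11<0.286$. Put $d=\min\{\alpha,\frac1{4m}\}\le\frac18$ and
$$G=G_\delta,\qquad H(x)=G_{\delta+d}(x)\sin(dx),\qquad\mu(\tau)=\frac{1-G(\tau)}{H(\tau)},\qquad\mu(0)=0 .$$
Then $H$ is an odd function in $\mathcal H$. We define an even window, vanishing outside $[-\frac mL,\frac mL]$, by
$$\varphi_0\big(\tfrac{k-\tau}L\big)=G(k)+\mu(\tau)H(k),\qquad k\in X,\quad|\tau|<\tfrac12 .$$
Its limit at the origin is $1$.

(ii) *Estimates.* Let $\zeta=\sum_jz_j^{-2}$, with the zeros $z_j$ of $G$. By Lemma 5.1, both $G(\frac12)$ and $G_{\delta+d}(\frac12)$ are at least $1-\alpha d>0.964$. Since $G(\frac12)\le e^{-\zeta/4}$, it follows that
$$\zeta\le\frac{4\alpha d}{0.964}\le1.2\,d,\qquad m\zeta\le0.3 .$$
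For $0<\tau\le\frac12$ we have $1-G(\tau)\le\zeta\tau^2$ and $H(\tau)\ge0.96\,d\tau$. Hence
$$0\le\mu(\tau)\le\frac{\zeta\tau}{0.96\,d}\le\frac54\,\tau . \tag{5.1}$$

The monotonicity in Theorem 3.4 gives
$$\frac{\rho_m(\delta+d)^2}{\rho_m(\delta)^2}\le\exp\frac{(4m+1)\,d}{2\cos(\alpha/2)}\le\exp\frac{9}{16\cos0.143}<1.8 .$$
Thus Theorem 2.3 and Lemma 5.1 yield
$$\|H\|_*\le\sqrt{1.8}\,\|G\|_*,\qquad0\le H(k)\le1.8\,dk\,G(k)\quad\text{for }k\in X,\ k>0 . \tag{5.2}$$

(iii) *The error.* The function $W=G+\mu(\tau)H$ satisfies $W(\tau)=1$. By (5.1) and (5.2), its odd part has norm at most $2|\tau|\,\|G\|_*$. We apply Lemma 2.1, where $\nu\le0.4|\tau|$. The cosine product gives $\cos\pi\tau\le(1-4\tau^2)(1-\nu^2)$. The squared error at $\tau$, divided by $\rho_m(\delta)^2$, is therefore at most
$$(1-4\tau^2)^2\big[(1+0.8\tau^2)^2+(2.4\tau)^2\big]\le(1-4\tau^2)^2(1+4\tau^2)^2\le1 .$$

(iv) *Monotonicity.* On $[0,\frac12]$ we have $G'=-2\tau\Lambda G$, where $\Lambda(\tau)=\sum_j(z_j^2-\tau^2)^{-1}$ is increasing and at most $2\zeta$. Hence $G''\le2\Lambda G\,(2\tau^2\Lambda-1)\le0$, so $(1-G(\tau))/\tau$ increases. The function $\tau/H(\tau)$ increases as well. Consequently the odd function $\mu$ increases on $[-\frac12,\frac12]$, and $\varphi_0$ is non-increasing between consecutive nonnegative grid points.

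Let $k$ and $k+1$ be positive elements of $X$, and put $\xi=(k+\frac12)\zeta\le0.3$. By (2.3), $G(k+1)\le e^{-2\xi}G(k)$. This gives
$$G(k)-G(k+1)\ge\tanh\xi\,\big(G(k)+G(k+1)\big)\ge0.97\,\xi\,\big(G(k)+G(k+1)\big).$$
On the other hand, (5.1) and (5.2) give
$$\mu(\tfrac12)\big(H(k)+H(k+1)\big)\le0.94\,\zeta\,\big(kG(k)+(k+1)G(k+1)\big)\le0.94\,\xi\,\big(G(k)+G(k+1)\big).$$
So the jump of $\varphi_0$ at $(k+\frac12)/L$ is downward. The limit of $\varphi_0$ at $m/L$ is at least $G(m-\frac12)(1-0.94\,m\zeta)>0$. Hence $\varphi_0$ is non-increasing on $(0,\frac mL)$ and has values in $[0,1]$.

(v) *Continuity.* For small $\eta>0$, replace $\varphi_0$ on $\pm[\frac{j-\eta}L,\frac{j+\eta}L]$, $j=1,\dots,m-1$, by its linear interpolant, and use the limiting values at $0$ and $\pm\frac mL$. This gives $\varphi\in\Phi_{m/L}$.

The weights are unchanged for $|\tau|\le\frac12-\eta$. For the remaining $\tau$, as $\eta\to0$, the weight of the nearest sample tends uniformly to $1$ and all other weights tend uniformly to $0$. By (2.1), the error at these points is below $\rho_m(\delta)$ once $\eta$ is small enough. ∎

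We have not optimized the number $\frac1{10}$. However, some restriction on $\lambda$ is necessary.

**Theorem 5.3.** *For each $m\ge2$ there is $c>0$ such that, for all sufficiently large $\lambda$ and all $\varphi\in\Phi_{m/L}$,*
$$e(R_{\varphi,m})\ge c\,\lambda\,\rho_m(\delta).$$

*Proof.* All constants below depend only on $m$. Let $p_k$, $k\in X$, be the Lagrange basis polynomials for the nodes $X$. The quotient $p_{1/2}(\tau)/s_{1/2}(\tau)$ is a positive multiple of $\prod_{j>m}(1-\tau^2/x_j^2)^{-1}$. It is thus strictly larger at $\tau=-\frac14$ than at $\tau=0$, whereas $\varphi(\frac3{4L})\le\varphi(\frac1{2L})$. At one of these two points, the weights of $R_{\varphi,m}$ must therefore satisfy
$$\Delta:=\max_{k\in X}|w_k-p_k(\tau)|\ge c_1>0 .$$

The Vandermonde matrix of $X$ is invertible. Hence some Taylor coefficient of order at most $2m-1$ of $\sum_k(w_k-p_k(\tau))e^{ik\omega}$ has modulus at least $c_2\Delta$, while the Taylor remainder is $O(\Delta\,\omega^{2m})$. Rescaling to $(-1,1)$ shows that, for small $\delta$, this function has norm at least $c_3\,\delta^{2m-1/2}$ in $L^2(-\delta,\delta)$.

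Since $e^{i\tau\omega}-\sum_kp_k(\tau)e^{ik\omega}=O(\omega^{2m})$, (2.1) gives $e(R_{\varphi,m})\ge c_4\,\delta^{2m-1/2}$ for small $\delta$. By Theorem 3.4, $\rho_m(\delta)=O(\delta^{2m+1/2})$. The assertion follows from $\delta=\pi/(1+\lambda)$. ∎

## 6 Comparison of the two window functions with the optimum

It remains to compute the true errors of the two windows from [8] for small oversampling. The symbol $\sim$ means that the quotient tends to $1$.

**Theorem 6.1.** *Let $m\lambda\to\infty$ and $m\lambda^4\to0$. Then*
$$e(R_{\sinh,m})\sim\frac{2\,e^{-\beta}}{\pi\sqrt m}\sim\frac2{\sqrt\pi}\,\exp\Big(\frac{\pi^3m\lambda^3}{24}\Big)\,\rho_m(\delta),\qquad e(R_{{\rm cKB},m})\sim\sqrt2\;e(R_{\sinh,m}).$$

*Proof.* The assumptions imply $\beta\to\infty$ and $\beta/m\to0$.

(i) *Reduction to one integral.* Extend $\phi$ by zero and put
$$\tilde\phi(s)=\int_{\mathbb R}\phi(x)e^{-isx}\,dx,\qquad\Theta(s)=\frac1{2\pi}\int_s^\infty\tilde\phi(v)\,dv .$$
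For $s>\beta$ and $u=\sqrt{s^2-\beta^2}$ we have, by [9, (4.8)] and the proof of [8, Theorem 4.3],
$$\tilde\phi_{\sinh}(s)=\frac{\pi\beta}{\sinh\beta}\,\frac{J_1(u)}u,\qquad\tilde\phi_{\rm cKB}(s)=\frac{2\,(\operatorname{sinc}u-\operatorname{sinc}s)}{I_0(\beta)-1}.$$
Both transforms are even and integrable.

Let $z=-e^{-2\pi i\tau}$. The Fourier series $\sum_{k\in\mathbb H}s_k(\tau)e^{i\xi(k-\tau)}$ converges boundedly to $z^l$ for $|\xi-2\pi l|<\pi$, $l\in\mathbb Z$. Insert the Fourier inversion formula for $\phi$ into the weights and use $\phi(0)=1$. Expand $1-z^l$ as a geometric sum, in $z$ for $l>0$ and in $\bar z$ for $l<0$. For $|\omega|\le\delta$ this gives
$$\begin{aligned}1-\sum_{k\in X}w_ke^{i\omega(k-\tau)}={}&(1-z)\sum_{j\ge0}z^j\,\Theta\big(m((2j+1)\pi-\omega)\big)\\&+(1-\bar z)\sum_{j\ge0}\bar z^{\,j}\,\Theta\big(m((2j+1)\pi+\omega)\big).\end{aligned}$$

The modulus of this expression is even in $\omega$, and $|1-z|=2\cos\pi\tau$. For $0\le\omega\le\delta$ we keep the term $\Theta(m(\pi-\omega))$ and bound all the others. Then (2.1) yields
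$$e(R_{\varphi,m})=2\Big(\frac1{\pi m}\int_\beta^{\pi m}\Theta(s)^2ds\Big)^{1/2}+O(\Sigma),\qquad\Sigma=\sum_{j\ge1}\ \sup_{s\ge j\pi m}|\Theta(s)| . \tag{6.1}$$

For $Y=J_0$ or $Y=\cos$, integration by parts gives, uniformly in $\beta\ge0$,
$$-\int_u^\infty\frac{Y'(v)\,dv}{\sqrt{v^2+\beta^2}}=\frac{Y(u)}s-\int_u^\infty\frac{v\,Y(v)\,dv}{(v^2+\beta^2)^{3/2}}=\frac{Y(u)}s+O(s^{-2}). \tag{6.2}$$
Indeed, $Y$ has a bounded primitive, and $v(v^2+\beta^2)^{-3/2}$ is unimodal and at most $s^{-2}$ on $[u,\infty)$. The square of the remainder has integral $O(\beta^{-3})$ over $(\beta,\infty)$.

(ii) *The sinh-type window.* By (6.2),
$$\Theta(s)=\frac\beta{2\sinh\beta}\Big(\frac{J_0(u)}s+O(s^{-2})\Big).$$
The function $uJ_0(u)^2$ is bounded and equals $\frac1\pi(1+\sin2u)+o(1)$ as $u\to\infty$. The substitution $u=\beta v$ and the Riemann–Lebesgue lemma therefore give
$$\int_\beta^{\pi m}\frac{J_0(u)^2}{s^2}\,ds\sim\frac1{\pi\beta^2}\int_0^\infty\frac{dv}{(1+v^2)^{3/2}}=\frac1{\pi\beta^2}.$$
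Hence $\int_\beta^{\pi m}\Theta^2\,ds\sim e^{-2\beta}/\pi$. Moreover $\Sigma=O(\beta e^{-\beta}m^{-3/2})=o(e^{-\beta}m^{-1/2})$. Now (6.1) gives the first assertion.

(iii) *The continuous Kaiser–Bessel window.* Applying (6.2) also with $0$ in place of $\beta$, we get
$$\Theta(s)=\frac1{\pi(I_0(\beta)-1)}\Big(\frac{\cos u-\cos s}s+O(s^{-2})\Big).$$
We expand
$$(\cos u-\cos s)^2=1+\tfrac12\cos2u+\tfrac12\cos2s-\cos(s+u)-\cos(s-u).$$
After the substitution $s=\beta v$, each phase is $\beta$ times a fixed function of $v>1$ with nonvanishing derivative. By the Riemann–Lebesgue lemma,
$$\int_\beta^{\pi m}\frac{(\cos u-\cos s)^2}{s^2}\,ds\sim\frac1\beta .$$
With $I_0(\beta)\sim e^\beta/\sqrt{2\pi\beta}$ we obtain $\int_\beta^{\pi m}\Theta^2\,ds\sim2e^{-2\beta}/\pi$.

From $|\cos u-\cos s|\le\min\{2,\beta^2/s\}\le2(\beta^2/s)^{1/4}$ we get $\Sigma=O(\beta e^{-\beta}m^{-5/4})$. This is $o(e^{-\beta}m^{-1/2})$ because $m\lambda^4\to0$. So (6.1) gives the factor $\sqrt2$.

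(iv) *The minimal error.* Theorem 4.1 gives $\rho_m(\delta)\sim\theta^{2m}/\sqrt{\pi m}$, where
$$-2m\ln\theta=m\int_0^\alpha\frac{dv}{\cos(v/2)}=\beta+\frac{\pi^3m\lambda^3}{24}+O(m\lambda^4).$$
Together with (ii), this proves the remaining relation. ∎

| method | $\sqrt m\,e^{\beta}\times$ error | ratio to the minimal error | see |
|---|---|---|---|
| best localized method | $1/\sqrt\pi$ | $1$ | Theorem 4.1 |
| best window in $\Phi_{m/L}$ | $1/\sqrt\pi$ | $1$ | Theorem 5.2 |
| sinh-type window | $2/\pi$ | $2/\sqrt\pi=1.128\ldots$ | Theorem 6.1 |
| continuous Kaiser–Bessel window | $2\sqrt2/\pi$ | $\sqrt{8/\pi}=1.595\ldots$ | Theorem 6.1 |

*Table 6.1: Limits for $m\lambda\to\infty$ and $m\lambda^3\to0$.*

In the range of Table 6.1, this proves for the worst-case error the ranking of the two windows reported in [8]. Asymptotically, the error of the sinh-type formula can be lowered there by about $11.4\,\%$ with another window from $\Phi_{m/L}$. No method that uses the same $2m$ samples can lower it further.

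## References

[1] F. Bornemann, On the numerical evaluation of Fredholm determinants, *Math. Comp.* 79 (2010), 871–915.

[2] L. Chen and H. Zhang, Optimal sampling windows for bandlimited signals, arXiv:2612.42139.

[3] P. Deift, A. Its, I. Krasovsky and X. Zhou, The Widom–Dyson constant for the gap probability in random matrix theory, *J. Comput. Appl. Math.* 202 (2007), 26–47.

[4] F. J. Dyson, Fredholm determinants and inverse scattering problems, *Comm. Math. Phys.* 47 (1976), 171–183.

[5] T. Ehrhardt, Dyson's constants in the asymptotics of the determinants of Wiener–Hopf–Hankel operators with the sine kernel, *Comm. Math. Phys.* 272 (2007), 683–698.

[6] W. Huang and H. Zhang, Sharp rates for optimal recovery of bandlimited functions from localized oversampling, arXiv:2611.11461.

[7] M. Kircheis, D. Potts and M. Tasche, On regularized Shannon sampling formulas with localized sampling, arXiv:2203.09973.

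[8] M. Kircheis, D. Potts and M. Tasche, On numerical realizations of Shannon's sampling theorem, arXiv:2306.17594.

[9] M. Kircheis, D. Potts and M. Tasche, Some remarks on regularized Shannon sampling formulas, arXiv:2407.16401.

[10] J. J. Knab, The sampling window, *IEEE Trans. Inform. Theory* 29 (1983), 157–159.

[11] C. A. Micchelli, Y. Xu and H. Zhang, Optimal learning of bandlimited functions from localized sampling, *J. Complexity* 25 (2009), 85–114.

[12] J. Selva, Functionally weighted Lagrange interpolation of band-limited signals from nonuniform samples, *IEEE Trans. Signal Process.* 57 (2009), 168–181.

[13] D. Slepian, Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case, *Bell Syst. Tech. J.* 57 (1978), 1371–1430.

[14] C. A. Tracy and H. Widom, Fredholm determinants, differential equations and matrix models, *Comm. Math. Phys.* 163 (1994), 33–72.

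[15] N. S. Witte and P. J. Forrester, Gap probabilities in the finite and scaled Cauchy random matrix ensembles, *Nonlinearity* 13 (2000), 1965–1986.
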